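\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{col}[theorem]{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\scrA}{\mathcal{A}}
\newcommand{\scrB}{\mathcal{B}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{An Elementary Proof of the Estimation Bias Bound for Distributionally Robust Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove, in a few lines, the main performance guarantee of \citet{CP18} for linear regression by Wasserstein {\em Distributionally Robust Optimization (DRO)}. The guarantee bounds the distance between the estimated and true coefficients (estimation bias). Its original proof uses a restricted eigenvalue estimate and three chaining arguments. We replace all of these by one elementary inequality between two norms. The resulting bound has an explicit constant, needs no minimum sample size, and holds on every sample for which the true coefficient is feasible. Such a proof is possible because the Gaussian width in the guarantee is proportional to the sample size, so that the bound does not tend to zero. An example shows that no bound tending to zero can hold under the same hypotheses.
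\end{abstract}

\section{Introduction}

Let a response $y\in\R$ depend on predictors $\bx\in\R^{m-1}$ through
\[
y=\bx'\bbeta^*+\eta,
\]
where $\eta$ is noise and $\bbeta^*$ is to be learned from $N$ samples. {\em Distributionally Robust Optimization (DRO)} selects the coefficient whose expected loss is smallest under the least favorable distribution near the empirical one. For the absolute loss and an order-one Wasserstein ball of radius $\epsilon$, the duality theory of \citet{EK18} leads to the problem
\begin{equation}\label{pen}
\inf_{\bbeta\in\scrB}\ \frac1N\sum_{i=1}^N|y_i-\bx_i'\bbeta|+\epsilon\|(-\bbeta,1)\|_*.
\end{equation}
\citet{CP18} analyze a constrained form of (\ref{pen}). The result they designate as their main guarantee, Theorem 3.11 in the arXiv numbering used here, bounds the Euclidean distance from its solution to $\bbeta^*$. That theorem is the subject of this paper.

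The original proof adapts the analysis of the generalized Dantzig selector by \citet{CB16}. It first bounds the error in terms of a restricted eigenvalue of the sample matrix. It then estimates that eigenvalue by a theorem of \citet{MPT07}, compares the Gaussian widths of two cones, and bounds the sum of the absolute residuals. Each of the last three steps relies on generic chaining and on the majorizing measure theorem of \citet{T87}. The later monograph \citep[Section 4.3]{CP20} revises the bound and observes that a bias persists because the absolute residual has nonzero mean. It retains the restricted eigenvalue argument.

Other routes to restricted eigenvalues are known, notably the small-ball method \citep{M15,Tr15}, and the majorizing measure theorem has received new proofs \citep[e.g.,][]{Z26}. These routes still control a random process uniformly over a cone. Other analyses of Wasserstein estimators concern asymptotic regimes \citep{BMS19,ASD22} or the squared loss \citep{SVR26}. We know of no earlier proof of the theorem that avoids uniform control of the sample matrix.

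Our argument has two familiar ingredients. The first is H\"older's inequality $\E W^2\le\|W\|_{L^\infty}\E|W|$. Chen and Paschalidis apply it to the sample in their Theorem 3.6, and we apply it to the population. The second is that a minimum norm solution lies within twice the norm of any feasible point from that point. This is a standard step in ``slow rate'' bounds for the LASSO \citep[see][Chapter 7]{W19}. What we add is that these two facts already imply the theorem. Specifically:
\begin{enumerate}
\item We prove the guarantee without any concentration inequality or outside theorem. The sample size requirement, the failure probability and the restricted eigenvalue condition are all removed.
\item We obtain by the same argument a bound in terms of the noise level.
\item We show that the hypotheses do not imply consistency. In particular, the rate $1/N$ mentioned in the discussion of the original theorem does not hold.
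\end{enumerate}

Section \ref{s2} states the theorem to be proved, and Section \ref{s3} presents our bounds. Section \ref{s4} gives the example, and Section \ref{s5} concludes. Proofs are collected in Appendix \ref{app}; the complete proof of the main theorem is in \ref{pl} and \ref{pt}.

\textbf{Notational conventions:} Vectors are columns, and a prime marks a transpose. We fix an arbitrary norm $\|\cdot\|$ on $\R^m$, with dual $\|\bv\|_*\triangleq\sup_{\|\bz\|\le1}\bv'\bz$. The $\ell_p$ norm is $\|\cdot\|_p$, and $\mathbb{S}^m$ is the Euclidean unit sphere of $\R^m$. The sub-Gaussian norm $\|\cdot\|_{\psi_2}$ and the Gaussian width $w(\cdot)$ are defined in Appendix \ref{defs}.

\section{Problem Statement and the Original Guarantee}\label{s2}

Let $\bz_1,\ldots,\bz_N$ be independent copies of $\bz\triangleq(\bx,y)$, and let $\bZ$ be the $m\times N$ matrix with these columns. Given a set $\scrB\subseteq\R^{m-1}$ and a threshold $\gamma_N$, the estimator $\hat\bbeta$ is any optimal solution of
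\begin{equation}\label{con}
\begin{aligned}
\min_{\bbeta\in\scrB}&\quad\|(-\bbeta,1)\|_*\\
\text{s.t.}&\quad\|\bZ'(-\bbeta,1)\|_1\le\gamma_N.
\end{aligned}
\end{equation}
Write $\bb\triangleq(-\bbeta^*,1)$ and $\hat\bb\triangleq(-\hat\bbeta,1)$, so that $\eta=\bb'\bz$. The descent directions at $\bb$ and their compatibility constant are
\[
\scrA(\bbeta^*)\triangleq\operatorname{cone}\{\bv:\|\bb+\bv\|_*\le\|\bb\|_*\}\cap\mathbb{S}^m,
\qquad
\Psi(\bbeta^*)\triangleq\sup_{\bv\in\scrA(\bbeta^*)}\|\bv\|_*.
\]
The hypotheses of the original theorem, reordered, are as follows.

\begin{ass}\label{aR}
Almost surely, $\|\bz\|\le R$.
\end{ass}
\begin{ass}\label{aeig}
The extreme eigenvalues of $\bGamma\triangleq\E[\bz\bz']$ satisfy $0<\lmin\le\lambda_{\max}<\infty$.
\end{ass}
\begin{ass}\label{afeas}
We have $\bbeta^*\in\scrB$ and $\|\bZ'\bb\|_1\le\gamma_N$.
\end{ass}
\begin{ass}\label{asg}
We have $\E\bz=\mathbf{0}$ and $\|\bu'\bz\|_{\psi_2}\le\mu$ for all $\bu\in\mathbb{S}^m$.
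\end{ass}
\begin{ass}\label{aB}
The quantity $\bar B_2\triangleq\sup_{\bbeta\in\scrB}\|(-\bbeta,1)\|_2$ is finite.
\end{ass}
\begin{ass}\label{aRE}
For some $\underline\alpha>0$, every $\bv\in\scrA(\bbeta^*)$ satisfies $\|\bZ'\bv\|_2^2\ge\underline\alpha$.
\end{ass}

Let $\scrB_u=[-1,1]^N$ be the unit ball of the norm dual to the $\ell_1$ norm in (\ref{con}). Its Euclidean radius is $\rho=\sqrt N$. For a standard Gaussian vector $\mathbf{g}$ in $\R^N$, its width is
\begin{equation}\label{width}
w(\scrB_u)=\E\|\mathbf{g}\|_1=N\sqrt{2/\pi}.
\end{equation}
Put $\bar\mu=\mu/\sqrt{\lmin}$, and let $\mu_0$ be the $\psi_2$-norm of a standard Gaussian variable.

\begin{theorem}[{\citealp[Theorem 3.11]{CP18}}]\label{orig}
There are positive constants $\bar C,\bar C_1,C_2,C_4,C_5$ with the following property. If Assumptions \ref{aR}--\ref{aRE} hold and
\[
N\ge\bar C_1\bar\mu^4\mu_0^2\,\frac{\lambda_{\max}}{\lmin}\bigl(w(\scrA(\bbeta^*))+3\bigr)^2,
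\]
then
\begin{equation}\label{target}
\|\hat\bbeta-\bbeta^*\|_2\le\frac{\bar CR\bar B_2\mu}{N\lmin}\,w(\scrB_u)\Psi(\bbeta^*),
\end{equation}
except with probability at most
\begin{equation}\label{fail}
\exp(-C_2N/\bar\mu^4)+C_4\exp\bigl(-C_5^2w(\scrB_u)^2/(4\rho^2)\bigr).
\end{equation}
\end{theorem}

The dimension of $\scrB_u$ deserves a comment. The ball is introduced in Lemma 3.10 of \citet{CP18}, whose proof uses the identity $\|\bZ'\bb\|_1=\sup_{\bv\in\scrB_u}\bb'\bZ\bv$. This places it in $\R^N$, as above. The accompanying discussion places it in $\R^m$ and infers a rate of $1/N$. We show in Section \ref{s4} that Theorem \ref{orig} would be false with that reading.

\section{Performance Guarantees}\label{s3}

Section \ref{bias} establishes a stronger form of Theorem \ref{orig}. Section \ref{thr} contains two supplements about the threshold $\gamma_N$, which that proof does not use.

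\subsection{Distance between Estimated and True Coefficients}\label{bias}

The only consequence of Assumption \ref{asg} needed here is the first moment bound
\begin{equation}\label{first}
\E|\bv'\bz|\le\mu\|\bv\|_2,\qquad\forall\,\bv\in\R^m.
\end{equation}
The second moment of $\bv'\bz$ is bounded below through $\|\bv\|_2$, while its largest value is bounded above through $\|\bv\|_*$. The assumptions on the distribution therefore force a relation between the two norms.

\begin{lem}\label{norms}
Under Assumptions \ref{aR} and \ref{aeig} and condition (\ref{first}),
\[
\|\bv\|_2\le\frac{R\mu}{\lmin}\|\bv\|_*,\qquad\forall\,\bv\in\R^m.
\]
\end{lem}

The lemma holds for all vectors and does not involve the sample. It thus applies to the random vector $\hat\bb-\bb$, whose dual norm is controlled by the objective of (\ref{con}). This gives our main result.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{aR}, \ref{aeig} and \ref{aB} and condition (\ref{first}) hold. For every $N\ge1$, and every sample and threshold satisfying Assumption \ref{afeas},
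\begin{equation}\label{ours}
\|\hat\bbeta-\bbeta^*\|_2
\le\frac{2R\mu}{\lmin}\|(-\bbeta^*,1)\|_*
\le\frac{\sqrt{2\pi}\,R\bar B_2\mu}{N\lmin}\,w(\scrB_u)\Psi(\bbeta^*).
\end{equation}
In particular, Theorem \ref{orig} holds with $\bar C=\sqrt{2\pi}$, with no condition on $N$, and with failure probability zero.
\end{theorem}

The first inequality in (\ref{ours}) does not need $\scrB$ to be bounded. Neither inequality needs independent samples, and the threshold may depend on the data.

\subsection{The Threshold and the Noise Level}\label{thr}

Feasibility of $\bbeta^*$ is a hypothesis of Theorem \ref{orig}. One may prefer to derive it from a threshold proportional to $\mu\bar B_2w(\scrB_u)$, as in the original Lemma 3.10. Since $\|\bZ'\bb\|_1$ is a sum of independent scalars, Markov's inequality suffices.

\begin{col}\label{adm}
Suppose that Assumptions \ref{aR}, \ref{aeig}, \ref{asg} and \ref{aB} hold, that $\bbeta^*\in\scrB$, and that $\gamma_N\ge14\mu\bar B_2w(\scrB_u)$. Then Assumption \ref{afeas}, and hence (\ref{ours}), holds with probability at least $1-e^{-N}$.
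\end{col}

Here $e^{-N}$ is exactly the second term of (\ref{fail}) with $C_4=1$ and $C_5=\sqrt{2\pi}$. We can also dispense with $\mu$ and $\bar B_2$, and express the bound through the noise level $\sigma\triangleq(\E\eta^2)^{1/2}$.

\begin{theorem}\label{noise}
Under Assumptions \ref{aR}, \ref{aeig} and \ref{afeas},
\begin{equation}\label{sig}
\|\hat\bbeta-\bbeta^*\|_2\le\frac{2R\sigma}{\lmin}\Psi(\bbeta^*).
\end{equation}
If $\gamma_N$ is non-random and Assumption \ref{afeas} holds almost surely, then $\sigma\le\gamma_N/N$.
\end{theorem}

Before a value of $\gamma_N$ is substituted, the original argument gives the bound $4R\gamma_N\Psi(\bbeta^*)/(N\lmin)$ with high probability. Inequality (\ref{sig}) improves on this whenever $\gamma_N\ge N\sigma$, and so for every non-random threshold that guarantees feasibility. Moreover, $\sigma\le R\bar B$ for $\bar B\triangleq\sup_{\bbeta\in\scrB}\|(-\bbeta,1)\|_*$. Hence (\ref{sig}) also implies the bound $4R^2\bar B\Psi(\bbeta^*)/\lmin$, which is, as we recall it, the revised form in \citet{CP20}. We do not reprove the restricted eigenvalue estimate or the intermediate bound for smaller thresholds, neither of which is asserted by Theorem \ref{orig}.

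\section{An Example with Non-Vanishing Bias}\label{s4}

By (\ref{width}), the right side of (\ref{target}) does not depend on $N$. The following example shows that this cannot be remedied by a better proof or a better threshold.

Fix $m\ge2$. Let $x_1,\ldots,x_{m-1},\eta$ be independent and uniform on $\{-1,1\}$, and set $y=x_1+\eta$, so that $\bbeta^*=(1,0,\ldots,0)$. Take $\|\cdot\|=\|\cdot\|_2$, and let $\scrB$ be the Euclidean unit ball.

\begin{theorem}\label{ex}
In this model, Assumptions \ref{aR}, \ref{aeig}, \ref{asg} and \ref{aB} hold with parameters independent of $N$, and Assumption \ref{aRE} holds with probability tending to one. For every $N$ and every choice of $\gamma_N$ satisfying Assumption \ref{afeas}, even one depending on the data,
\[
\mathbb{P}\bigl(\|\hat\bbeta-\bbeta^*\|_2=1\bigr)\ge\tfrac12.
\]
\end{theorem}

Suppose now that Theorem \ref{orig} were true with $\scrB_u=[-1,1]^m$. The second term of (\ref{fail}) would be $C_4\exp(-C_5^2m/(2\pi))$. Choose $m$ so that this is below $1/4$, take $\gamma_N=N$, and let $N\to\infty$. The right side of (\ref{target}) and the first term of (\ref{fail}) would both tend to zero, contradicting Theorem \ref{ex}.

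The restricted eigenvalue route has the same limitation for every distribution. It starts from the error bound $2R\gamma_N\Psi(\bbeta^*)/\underline\alpha$ \citep[Theorem 3.6]{CP18}. The vector $\bv=-\bb/\|\bb\|_2$ lies in $\scrA(\bbeta^*)$ (see Appendix \ref{pt}), so Assumptions \ref{aR}, \ref{afeas} and \ref{aRE} give
\[
\underline\alpha\le\|\bZ'\bv\|_1\|\bZ'\bv\|_\infty\le\frac{\gamma_N}{\|\bb\|_2}\,R\,\Psi(\bbeta^*).
\]
That error bound is therefore at least $2\|\bb\|_2$, however well $\underline\alpha$ is estimated.

\section{Conclusions}\label{s5}

The estimation bias guarantee for Wasserstein DRO regression follows from a comparison of two norms and the triangle inequality. It holds at every sample size, on every sample for which the true coefficient is feasible. The short proof also clarifies what the guarantee says: the error is bounded by a multiple of the norm of $(-\bbeta^*,1)$. Convergence to the true regression plane requires further hypotheses.

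\appendix
\section{Definitions and Proofs}\label{app}

\subsection{Sub-Gaussian Norm and Gaussian Width}\label{defs}

\begin{defi}
For a real random variable $W$, let $\|W\|_{\psi_2}\triangleq\sup_{q\ge1}q^{-1/2}(\E|W|^q)^{1/q}$.
\end{defi}

Taking $q=1$ shows that Assumption \ref{asg} implies (\ref{first}). The arXiv text of \citet{CP18} prints this standard definition without the exponent $1/q$, which makes no difference at $q=1$.

\begin{defi}
For $\mathcal{T}\subseteq\R^n$, let $w(\mathcal{T})\triangleq\E\sup_{\bu\in\mathcal{T}}\bu'\mathbf{g}$, where $\mathbf{g}$ is standard Gaussian in $\R^n$.
\end{defi}

\subsection{Proof of Lemma \ref{norms}}\label{pl}
\begin{proof}
Fix $\bv\ne\mathbf{0}$. Almost surely $|\bv'\bz|\le\|\bv\|_*\|\bz\|\le R\|\bv\|_*$. Hence
\[
\lmin\|\bv\|_2^2\le\E(\bv'\bz)^2\le R\|\bv\|_*\,\E|\bv'\bz|\le R\mu\|\bv\|_*\|\bv\|_2.
\]
Divide by $\lmin\|\bv\|_2$.
\end{proof}

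\subsection{Proof of Theorem \ref{main}}\label{pt}
\begin{proof}
Since $\bbeta^*$ is feasible and $\hat\bbeta$ is optimal, $\|\hat\bb\|_*\le\|\bb\|_*$. Lemma \ref{norms} and the triangle inequality give
\[
\|\hat\bbeta-\bbeta^*\|_2=\|\hat\bb-\bb\|_2\le\frac{R\mu}{\lmin}\|\hat\bb-\bb\|_*\le\frac{2R\mu}{\lmin}\|\bb\|_*.
\]
Because $\|\bb+(-\bb)\|_*=0\le\|\bb\|_*$, the unit vector $-\bb/\|\bb\|_2$ lies in $\scrA(\bbeta^*)$. Thus
\begin{equation}\label{psi}
\|\bb\|_*\le\Psi(\bbeta^*)\|\bb\|_2.
\end{equation}
Finally, $\|\bb\|_2\le\bar B_2$, and $2=\sqrt{2\pi}\,w(\scrB_u)/N$ by (\ref{width}).
\end{proof}

\subsection{Proof of Corollary \ref{adm}}
\begin{proof}
Let $W_i=|\bb'\bz_i|/(\mu\bar B_2)$. Assumptions \ref{asg} and \ref{aB} give $\E W_i^k\le k^{k/2}\le e^kk!$ for every integer $k\ge1$. Expanding the exponential, we get $\E e^{W_i/(2e)}\le\sum_{k\ge0}2^{-k}=2$. By independence and Markov's inequality,
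\[
\mathbb{P}\bigl(\|\bZ'\bb\|_1>4eN\mu\bar B_2\bigr)
=\mathbb{P}\Bigl(\sum_{i=1}^N\frac{W_i}{2e}>2N\Bigr)
\le2^Ne^{-2N}\le e^{-N}.
\]
Since $4e<14\sqrt{2/\pi}$, identity (\ref{width}) gives $4eN\mu\bar B_2\le\gamma_N$.
\end{proof}

\subsection{Proof of Theorem \ref{noise}}
\begin{proof}
Every $\bv\in\R^m$ satisfies $\lmin\|\bv\|_2^2\le\bv'\bGamma\bv\le R^2\|\bv\|_*^2$. In particular, $\lmin\|\bb\|_2^2\le\bb'\bGamma\bb=\sigma^2$. Using $\|\hat\bb-\bb\|_*\le2\|\bb\|_*$ and (\ref{psi}), we obtain
\[
\|\hat\bb-\bb\|_2\le\frac{2R}{\sqrt{\lmin}}\|\bb\|_*
\le\frac{2R}{\sqrt{\lmin}}\Psi(\bbeta^*)\|\bb\|_2
\le\frac{2R\sigma}{\lmin}\Psi(\bbeta^*).
\]
For the last claim, let $p=\mathbb{P}(|\eta|>\gamma_N/N)$. With probability $p^N$, all $N$ residuals $|\bb'\bz_i|$ exceed $\gamma_N/N$, and then Assumption \ref{afeas} fails. Hence $p=0$, and $\sigma\le\gamma_N/N$.
\end{proof}

\subsection{Proof of Theorem \ref{ex}}
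\begin{proof}
The vector $\bz$ is centered and $\|\bz\|_2^2\le m+3$, so we may take $R=\mu=\sqrt{m+3}$. Also $\bar B_2=\sqrt2$ and $\Psi(\bbeta^*)=1$. The matrix $\bGamma$ is positive definite, because $\bz$ is an invertible linear image of $(\bx,\eta)$, whose covariance is the identity. By the law of large numbers, $\bZ\bZ'/N\to\bGamma$. Thus Assumption \ref{aRE} holds with $\underline\alpha=N\lmin/2$ with probability tending to one.

The total loss at $\bbeta^*$ is $\sum_i|\eta_i|=N$, so Assumption \ref{afeas} says that $\gamma_N\ge N$. The total loss at $\bbeta=\mathbf{0}$ is
\[
\sum_{i=1}^N|x_{i1}+\eta_i|=N+\sum_{i=1}^Nx_{i1}\eta_i.
\]
The last sum has a symmetric distribution, so it is nonpositive with probability at least $1/2$. On that event $\mathbf{0}$ is feasible. It is the unique minimizer of $\|(-\bbeta,1)\|_2$, so $\hat\bbeta=\mathbf{0}$ and $\|\hat\bbeta-\bbeta^*\|_2=1$.
\end{proof}

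\end{document}
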